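# Choosing the Rényi order after seeing the data: From an integral test, to attacks, to the threshold ε = e²

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Rényi privacy filter answers queries while their accumulated Rényi divergence stays within a budget. Its guarantee requires the order of the divergence to be fixed in advance, yet systems track many orders and continue while *any* of them is within budget. In this paper, we determine the privacy of this rule. Firstly, for arbitrary orders and budgets, we bound its true $\delta$ by a one-dimensional integral. Secondly, we give an attack that matches the integral up to a universal constant for every finite set of orders with non-degenerate budgets. Finally, when all orders are tracked, we find the exact cost as $\delta\to0$. With the classical conversion to $(\varepsilon,\delta)$-differential privacy, the true parameter is $(1+o(1))\,\varepsilon\delta/e^2$, so the rule is valid for $\varepsilon<e^2$ and invalid for $\varepsilon>e^2$. With the refined conversion, it is $(1+o(1))\,\delta\log^2(1/\delta)/(2e)$, so the rule is invalid for every $\varepsilon$.

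## 1 Introduction

A mechanism is *$(\varepsilon,\delta)$-differentially private* (DP) if its output distributions $P$ and $Q$ on any two neighboring datasets satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$. Private learning algorithms combine many mechanisms, and their guarantees are commonly computed with Rényi divergences (Abadi et al., 2016; Mironov, 2017). A mechanism has *Rényi curve* $\rho$ if $D_{1+\lambda}(P\Vert Q)\le\rho(\lambda)$ for all neighboring datasets and all $\lambda>0$. For brevity, we call $\lambda$ the *order*.

Rényi curves add up under composition. Moreover, a mechanism is $(\varepsilon,\delta)$-DP if, at some order, its curve is at most one of the budgets

$$
B_{\rm cl}(\lambda):=\varepsilon-\frac{\Lambda}{\lambda}
\qquad\text{or}\qquad
B_{\rm ref}(\lambda):=\varepsilon-\frac{\Lambda+\log c(\lambda)}{\lambda},
\tag{1}
$$

where $\Lambda:=\log(1/\delta)$ and $c(\lambda):=\lambda^\lambda/(1+\lambda)^{1+\lambda}$. The first is the *classical* conversion of Mironov (2017). The second is the *refined* conversion of Balle et al. (2020), Canonne et al. (2020), and Asoodeh et al. (2021).

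In this work, we study *fully adaptive* composition (Rogers et al., 2016). At round $t$, an analyst uses the previous answers to choose a mechanism and its curve $\rho_t$, and a *filter* decides whether to run it. Given a set of orders $\mathcal A$ and budgets $B$, the *best-order filter* runs the mechanism if

$$
\sum_{i\le t}\rho_i(\lambda)\le B(\lambda)\quad\text{for some }\lambda\in\mathcal A,
\tag{2}
$$

where previously rejected queries are left out of the sum. We write $\delta^\star$ for the smallest number such that the transcript is $(\varepsilon,\delta^\star)$-DP for every analyst and every number of rounds. A filter with the budgets (1) is *valid* if $\delta^\star\le\delta$.

Feldman and Zrnic (2021) and Lécuyer (2021) proved validity when $\mathcal A$ has a single element. However, the best order depends on queries that have not yet been asked. For this reason, systems use (2) with many orders and treat the result as $(\varepsilon,\delta)$-DP (Luo et al., 2021; Küchler et al., 2024, Section 2.4). The order that certifies the transcript then depends on the data, and the fixed-order argument no longer applies. To our knowledge, it has not been settled whether this rule is valid, or how large $\delta^\star$ can be.

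Two guarantees are available. A union bound gives $\delta^\star\le|\mathcal A|\delta$. Also, for symmetric queries, the analysis of exact accounting by Regehr et al. (2026) gives $(\chi(\varepsilon+1),\chi\delta)$-DP, where $\chi$ is polylogarithmic in $1/\varepsilon$, $1/\delta$, and the number of rounds. The first guarantee degrades with the number of orders, and the second with the length of the interaction. We remove both dependencies:

> **Contribution 1.** In Section 2, we bound $\delta^\star$ by an explicit integral that never exceeds the union bound (Theorem 1). In particular, the classical filter is valid for every set of orders when $\varepsilon\le2.5$ and $\delta\le10^{-5}$ (Corollary 2).

Regehr et al. (2026) and Tran et al. (2026) showed that filters based on exact accounting can be invalid. Those filters are more permissive than (2), so their failure does not decide our question. The looseness of (1) could absorb the cost of selecting the order. In general, it does not:

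> **Contribution 2.** In Section 3, we construct an attack from randomized response. It shows that the union bound can be asymptotically exact (Corollary 4), and that our integral determines $\delta^\star$ up to a universal constant (Theorem 5).

The validity of the classical filter turns on the value of that constant, which calls for a finer analysis:

> **Contribution 3.** In Section 4, we determine $\delta^\star$ up to a factor $1+o(1)$ when all orders are tracked (Theorem 6). The classical filter has a sharp validity threshold at $\varepsilon=e^2\approx7.39$, and the refined filter inflates $\delta$ by $\log^2(1/\delta)/(2e)$.

## 2 Privacy guarantees for filters with several orders

We first recall the fixed-order argument in Section 2.1. Then, in Section 2.2, we extend it to arbitrary sets of orders.

### 2.1 A review of Rényi filters with a fixed order

An order with a negative budget never accepts a query, so we discard such orders. Throughout, $\varepsilon>0$, $\delta\in(0,1)$, $B\ge0$ on $\mathcal A$, and $\inf\mathcal A>0$. The last condition is automatic for the budgets (1).

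Fix an analyst, a number of rounds $T$, and an ordered pair of neighboring datasets. Let $P_t$ and $Q_t$ be the laws of the $t$-th answer given the history, which includes the analyst's randomness. Rejected queries have a constant answer, and accepted ones satisfy $P_t\ll Q_t$. Let $X_t$ be $\log(dP_t/dQ_t)$ evaluated at the answer.

All expectations are under the first dataset, and $\mathbb E_t$ conditions on the history before round $t$. Define

$$
L:=\sum_{t=1}^TX_t,\qquad
K(\lambda):=\sum_{t=1}^T\log\mathbb E_te^{\lambda X_t},\qquad
M(\lambda):=e^{\lambda L-K(\lambda)},
\tag{3}
$$

with $e^{-\infty}=0$. The tower rule gives $\mathbb EM(\lambda)\le1$ for each fixed $\lambda$. Jensen's inequality shows that $K(\lambda)/\lambda$ is non-decreasing.

The smallest $\delta$ for this analyst and this pair of datasets is $\mathbb E(1-e^{\varepsilon-L})_+$. Since $K(\lambda)/\lambda=\sum_tD_{1+\lambda}(P_t\Vert Q_t)$, the filter ensures that every transcript has an order $\hat\lambda\in\mathcal A$ with $K(\hat\lambda)\le\hat\lambda B(\hat\lambda)$. We say that $\hat\lambda$ *certifies* the transcript.

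Maximizing $e^{-\lambda y}(1-e^{-y})$ over $y$ shows that

$$
(1-e^{-y})_+\le c(\lambda)e^{\lambda y}\quad\text{for all }y\in\mathbb R,
\tag{4}
$$

with equality at $y=\log(1+1/\lambda)$. Define the *margin* of an order and its fixed-order guarantee as

$$
x(\lambda):=\lambda(\varepsilon-B(\lambda)),\qquad \delta_\lambda:=c(\lambda)e^{-x(\lambda)}.
$$

If $\lambda$ certifies the transcript, then (4) gives $(1-e^{\varepsilon-L})_+\le\delta_\lambda M(\lambda)$. For $\mathcal A=\{\lambda\}$, taking expectations proves $\delta^\star\le\delta_\lambda$. The classical budget has $x(\lambda)=\Lambda$, and the refined budget has $\delta_\lambda=\delta$.

We will use three elementary facts about $c$:

- $\lambda c(\lambda)$ increases to $1/e$ and equals $1/4$ at $\lambda=1$;
- $c(\lambda)\ge 1/(e(1+\lambda))$;
- $(\log c)'(\lambda)=-\log(1+1/\lambda)$.

By the last fact, both budgets in (1) have a margin that is non-increasing and $1$-Lipschitz in $\log\lambda$.

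### 2.2 From a fixed order to an integral over the budgets

The previous argument breaks because $\mathbb EM(\hat\lambda)$ may exceed one. To avoid this, we assign a deterministic order to each possible value $u$ of the gap $\varepsilon-B(\hat\lambda)$, and we integrate over $u$. Let

$$
\lambda_u:=\inf\{\lambda\in\mathcal A:\varepsilon-B(\lambda)\le u\},\qquad
\mathcal I(\mathcal A):=\int\lambda_u\,c(\lambda_u)\,e^{-u\lambda_u}\,du,
$$

where the integral runs over those $u\in\mathbb R$ for which the set is non-empty.

**Theorem 1 (Integral bound).** *On every transcript certified by an order in $\mathcal A$,*

$$
(1-e^{\varepsilon-L})_+\le\int\lambda_u\,c(\lambda_u)\,e^{-u\lambda_u}M(\lambda_u)\,du.
\tag{5}
$$

*Consequently, $\delta^\star\le\mathcal I(\mathcal A)$.*

**Proof.** Let $\hat\lambda$ certify the transcript and put $\hat u:=\varepsilon-B(\hat\lambda)$. For $u\ge\hat u$ we have $\lambda_u\le\hat\lambda$, and hence $K(\lambda_u)\le\lambda_u(\varepsilon-\hat u)$. By (4),

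$$
c(\lambda_u)M(\lambda_u)\ge(1-e^{\varepsilon-L})_+\,e^{\hat u\lambda_u}.
$$

The function $u\mapsto\lambda_u$ is non-increasing and bounded away from zero. Therefore,

$$
\int_{\hat u}^\infty\lambda_ue^{-(u-\hat u)\lambda_u}du
\ge\int_{\hat u}^\infty\lambda_u\exp\Big(-\int_{\hat u}^u\lambda_v\,dv\Big)du=1.
$$

This proves (5). The orders $\lambda_u$ are deterministic, so Tonelli's theorem gives the second claim. ∎

For a single order, $\mathcal I(\{\lambda\})=\delta_\lambda$. Moreover, $\mathcal I$ is subadditive, because at each $u$ the integrand for $\mathcal A\cup\mathcal A'$ equals the integrand for one of the two sets. Hence, Theorem 1 is never worse than the union bound $\sum_{\lambda\in\mathcal A}\delta_\lambda$.

The gain comes from nearby orders. Suppose that $\mathcal A\subseteq[\lambda_-,\lambda_+]$, where $\lambda_+$ may be infinite, and that $x\ge z>0$ on $\mathcal A$. Then $\lambda_u$ is only defined for $u\ge z/\lambda_+$, and $\lambda_u\ge\max\{\lambda_-,z/u\}$. Using $\lambda c(\lambda)\le1/e$ and integrating yields

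$$
\mathcal I(\mathcal A)\le\frac{e^{-z-1}}{\lambda_-}\Big[1+z\Big(1-\frac{\lambda_-}{\lambda_+}\Big)\Big].
\tag{6}
$$

**Corollary 2.** *For every set of orders:*

1. *the classical filter satisfies $\delta^\star\le\frac{\varepsilon}{e}\big(1+\frac1\Lambda\big)\delta$;*
2. *the refined filter satisfies $\delta^\star\le\big(1+\frac12\log^2\frac{\varepsilon}{\delta}\big)\delta$, provided that $\delta\le\frac{\varepsilon}{e^2(1+\varepsilon)}$.*

**Proof.** For the first point, apply (6) with $z=\Lambda$, $\lambda_-=\Lambda/\varepsilon$, and $\lambda_+=\infty$.

For the second, let $J(\lambda):=\varepsilon-B_{\rm ref}(\lambda)$. Differentiating gives $J'(\lambda)=\lambda^{-2}\log((1+\lambda)\delta)$. Thus, $J$ decreases from $+\infty$ to $\log(1-\delta)$ on $(0,1/\delta-1]$, and then increases towards zero. The orders with a non-negative budget form an interval $[\lambda_\circ,\infty)$, where $J(\lambda_\circ)=\varepsilon$.

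Take $\mu\in[\lambda_\circ,1/\delta-1]$ and consider $\mathcal I([\mu,\infty))$. The range $u\ge J(\mu)$ contributes $\delta_\mu=\delta$. On the remaining range, $\lambda_u$ inverts the decreasing branch of $J$, and the integrand is $\delta\lambda_u$. Substituting $u=J(\lambda)$,

$$
\mathcal I([\mu,\infty))=\delta+\delta\int_\mu^{1/\delta-1}\log\frac1{(1+\lambda)\delta}\,\frac{d\lambda}\lambda
\le\delta\Big(1+\frac12\log^2\frac1{\mu\delta}\Big).
\tag{7}
$$

The assumption on $\delta$ gives $c(1/\varepsilon)\ge e\delta$, so $J(1/\varepsilon)\ge\varepsilon$ and $\lambda_\circ\ge1/\varepsilon$. Every transcript is certified by an order in $[\lambda_\circ,\infty)$, so the claim follows from (5) and (7) with $\mu=\lambda_\circ$. ∎

The first point shows that the classical filter is valid whenever $\varepsilon\le e\Lambda/(1+\Lambda)$. For $\delta\le10^{-5}$, this covers all $\varepsilon\le2.5$.

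## 3 Attacks on filters with several orders

Section 3.1 describes the attack behind all our lower bounds. Section 3.2 compares it with Theorem 1.

### 3.1 What does an analyst gain from changing the order?

Consider a query that has privacy loss $j$ with a small probability $q$ and otherwise reveals almost nothing. It adds about $\log(1+qe^{\lambda j})$ to $K(\lambda)$. When $\lambda j$ is large, a slight decrease of $\lambda$ makes this charge negligible.

The analyst can therefore try such a query and, if nothing leaks, try again at a lower order. Once a leak occurs, the analyst spends the remaining budget of the current order. The next lemma quantifies this strategy.

**Lemma 3 (Descending-order attack).** *Let $\lambda_1>\dots>\lambda_m$ be orders in $\mathcal A$ with margins $x_i>0$. Let $a>0$, $s\ge\log2$, and $b\ge0$ be such that, for every $i$,*

$$
\lambda_iB(\lambda_i)\ge s+b
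\qquad\text{and}\qquad
\sum_{l\le i}\log\Big(1+ae^{-(1-\lambda_i/\lambda_l)x_l}\Big)\le s.
\tag{8}
$$

*Then, with $\tau:=2a\sum_ie^{-x_i}$,*

$$
\delta^\star\ge\frac{(1-\tau)\,ae^{-s}}{1+e^{-2b}}\sum_{i=1}^m\delta_{\lambda_i}.
$$

**Proof.** Assume $\tau<1$, as otherwise there is nothing to prove, and let the dataset be one bit. The mechanism $\mathrm{Leak}(q,j)$ reports the bit with probability $q$, its complement with probability $qe^{-j}$, and the symbol $\bot$ otherwise. These answers have privacy losses $j$, $-j$, and $0$. The mechanism is symmetric in the two datasets and adds at most $\log(1+qe^{\lambda j})$ to $K(\lambda)$.

Randomized response $\mathrm{RR}(r)$ is the case $j=r$ and $q=p_r:=1/(1+e^{-r})$. It adds exactly

$$
\kappa_r(\lambda):=\lambda r+\log p_r+\log\big(1+e^{-(2\lambda+1)r}\big)\in[\lambda r-\log2,\ \lambda r].
$$

By continuity, there is $r_i\ge0$ with $\kappa_{r_i}(\lambda_i)=\lambda_iB(\lambda_i)-s$. Set

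$$
j_i:=\varepsilon+\log(1+1/\lambda_i)-r_i,\qquad q_i:=ae^{-\lambda_ij_i}.
$$

The bounds on $\kappa_r$ give $\lambda_ir_i\ge b$ and $\lambda_ij_i\ge x_i+s-\log2\ge x_i$. Thus, $j_i>0$ and $q_i\le ae^{-x_i}<1/2$.

The analyst submits $\mathrm{Leak}(q_i,j_i)$ for $i=1,\dots,m$, until an answer differs from $\bot$. If this happens at stage $i$, the analyst submits $\mathrm{RR}(r_i)$ and stops. Each query is declared with its exact Rényi curve.

For $l\le i$, we have $q_le^{\lambda_ij_l}\le ae^{-(1-\lambda_i/\lambda_l)x_l}$. By (8), the first $i$ leak queries add at most $s$ to $K(\lambda_i)$. Hence, the order $\lambda_i$ accepts both the $i$-th leak query and the subsequent $\mathrm{RR}(r_i)$.

Stage $i$ is reached with probability at least $1-2\sum_lq_l\ge1-\tau$. Both queries of that stage then report the true bit with probability

$$
q_ip_{r_i}=\frac{a\,e^{-x_i-s}\,(1+1/\lambda_i)^{-\lambda_i}}{1+e^{-(2\lambda_i+1)r_i}}.
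$$

On this event, $L=j_i+r_i$ and $1-e^{\varepsilon-L}=1/(1+\lambda_i)$. The events for different $i$ are disjoint, and adding their contributions proves the claim. ∎

For example, take the refined filter with $\varepsilon=3$, $\delta=10^{-6}$, and $1+\lambda\in\{8,16,32,64\}$. All margins lie in $[8.6,10.9]$, and consecutive orders differ by a factor of at least two. Condition (8) holds with $a=8$, $s=2.33$, and $b=7$, and $\tau<0.012$. Therefore, $3\delta<\delta^\star\le4\delta$. More generally, for well-separated orders the whole union bound must be paid.

**Corollary 4.** *Fix $\varepsilon>0$ and $v_1>\dots>v_m>1$. The refined filter with the orders $\lambda_i=v_i\Lambda/\varepsilon$ satisfies $\delta^\star/\delta\to m$ as $\delta\to0$.*

**Proof.** The union bound gives $\delta^\star\le m\delta$. For the converse, $x_i=\Lambda-O(\log\Lambda)$ and $\lambda_iB(\lambda_i)\ge(v_m-1)\Lambda$. For a fixed $a\ge1$ and small $\delta$, Lemma 3 applies with $s=\log(1+a)+1/a$, $b\to\infty$, and $\tau\to0$. Finally, $ae^{-s}\to1$ as $a\to\infty$. ∎

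### 3.2 An integral test for arbitrary budgets

The attack is not tied to the conversions (1). After discarding redundant orders, it matches Theorem 1 for all budgets that stay slightly away from $0$ and $\varepsilon$.

**Theorem 5 (Integral test).** *There is a universal constant $C$ with the following property. If $\mathcal A\subset[1,\infty)$ is finite and $1/\lambda\le B(\lambda)\le\varepsilon-2/\lambda$ for all $\lambda\in\mathcal A$, then*

$$
\mathcal I(\mathcal A)/C\le\delta^\star\le\mathcal I(\mathcal A).
$$

The proof is in Appendix A. Some lower bound on the budgets is needed, since $B=0$ gives $\delta^\star=0$.

## 4 The exact cost of tracking all the orders

By Corollary 4, the constant in Theorem 1 cannot be improved in general. When all orders are tracked, however, the integral overestimates $\delta^\star$ by a factor that tends to $e$.

**Theorem 6 (Exact cost).** *Fix $\varepsilon>0$ and let $\mathcal A$ contain every order with a non-negative budget. As $\delta\to0$,*

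$$
\delta^\star=(1+o(1))\,\frac{\varepsilon}{e^2}\,\delta\quad\text{for the classical filter,}
$$

$$
\delta^\star=(1+o(1))\,\frac{\log^2(1/\delta)}{2e}\,\delta\quad\text{for the refined filter.}
$$

*In particular, for all sufficiently small $\delta$, the classical filter is valid if $\varepsilon<e^2$ and invalid if $\varepsilon>e^2$.*

Theorem 1 uses only the monotonicity of $K(\lambda)/\lambda$, which allows $M$ to drop abruptly to zero after $\hat\lambda$. Such a drop is caused by outcomes that are too rare to affect $\delta^\star$. Once these outcomes are truncated, every peak of $M$ has a minimum width. This gives the following lemma, proved in Appendix B.

**Lemma 7.** *For every $\eta\in(0,1)$ there is $z_\eta$ with the following property. Let $X_1,\dots,X_T$ be any adapted real random variables, and define $M$ as in (3). For every $\mu>0$ and $z\ge z_\eta$, the variable $G:=\sup_{\mu\le\lambda\le e^\eta\mu}\log M(\lambda)$ satisfies*

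$$
\mathbb E(G-z)_+\le e^{6\eta}\,\eta\,z\,e^{-z-2}.
$$

**Proof of Theorem 6.** Both bounds are expressed through

$$
F(\lambda_-,\lambda_+):=\int_{\lambda_-}^{\lambda_+}x(\lambda)e^{-x(\lambda)}\frac{d\lambda}{\lambda^2}.
$$

Let $\lambda_\circ:=\min\mathcal A$. Since $\varepsilon\lambda_\circ=x(\lambda_\circ)\ge\Lambda-1-\log(1+\lambda_\circ)$, we have $\lambda_\circ\to\infty$. Hence, $\lambda c(\lambda)\to1/e$ uniformly on $\mathcal A$.

For the classical budget, $F(\lambda_-,\lambda_+)=\Lambda\delta(1/\lambda_--1/\lambda_+)$. For the refined budget, uniformly on $\mathcal A$,

$$
e^{-x(\lambda)}/\lambda=(e+o(1))\delta,\qquad \Lambda-\log\lambda-2\le x(\lambda)\le\Lambda-\log\lambda.
\tag{9}
$$

*Upper bound.* Fix $\eta\in(0,1)$ and put $\mu_k:=\lambda_\circ e^{k\eta}$. Let $G_k$ be the supremum of $\log M$ over the block $[\mu_k,\mu_{k+1}]$. If an order $\hat\lambda$ in this block certifies the transcript, then $\log M(\hat\lambda)\ge\hat\lambda(L-\varepsilon)+x(\hat\lambda)$. Therefore,

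$$
(1-e^{\varepsilon-L})_+\le(L-\varepsilon)_+\le\frac{(G_k-x(\mu_{k+1}))_+}{\mu_k}.
$$

Suppose that $x(\mu_{k+1})\ge z_\eta$. Both $x$ and $\log\lambda$ vary by at most $\eta$ over the block. Lemma 7 then bounds the expectation of the right-hand side by $e^{8\eta-2}F(\mu_k,\mu_{k+1})$.

For the classical filter, $x=\Lambda\ge z_\eta$ when $\delta$ is small. Summing over all blocks gives $\delta^\star\le e^{8\eta-2}F(\Lambda/\varepsilon,\infty)=e^{8\eta-2}\varepsilon\delta$.

For the refined filter, we use the blocks with $\mu_k\le\mu:=\delta^{\eta-1}$, whose margins are at least $\eta\Lambda-3$. Transcripts certified by an order above $\mu$ are handled by (5) and (7). By (9),

$$
\delta^\star\le e^{8\eta-2}F(\lambda_\circ,e^\eta\mu)+\delta\Big(1+\frac{\eta^2\Lambda^2}2\Big)
\le\big(e^{8\eta-1}+\eta^2+o(1)\big)\frac{\Lambda^2\delta}2.
$$

In both cases, let $\delta\to0$ and then $\eta\to0$.

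*Lower bound.* Fix $h\in(0,1/2)$, and let $\lambda_-:=(1+h)\Lambda/\varepsilon$ and $\lambda_+:=\delta^{h-1}$. For small $\delta$, both budgets satisfy $h\Lambda-2\le x(\lambda)\le\Lambda$ and $\lambda B(\lambda)\ge h\Lambda$ on $[\lambda_-,\lambda_+]$.

Define $\lambda_1:=\lambda_+$ and $\lambda_{i+1}:=\lambda_ie^{-h/x_i}$, where $x_i:=x(\lambda_i)$. Let $m$ be the last index with $\lambda_m\ge\lambda_-$, so that $m\le1+\Lambda^2/h$.

To verify (8), take $l\le i$ and let $d:=\log(\lambda_l/\lambda_i)$. The margins are non-decreasing in the index, so $d\ge(i-l)h/x_i$. There are two cases:

- If $d\le h$, then $1-e^{-d}\ge de^{-h}$, and $x_l\ge x_i-h\ge e^{-h}x_i$ for small $\delta$. Hence, $(1-e^{-d})x_l\ge(i-l)he^{-2h}$.
- If $d>h$, then $(1-e^{-d})x_l\ge(1-e^{-h})(h\Lambda-2)$.

The first case gives a geometric series, and the second gives at most $m$ terms that are exponentially small in $\Lambda$. Thus, uniformly in $i$,

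$$
\sum_{l\le i}e^{-(1-\lambda_i/\lambda_l)x_l}\le1+\frac{e^{2h}}h+o(1).
$$

Lemma 3 therefore applies with $a=h$, $s=e^{2h}+2h$, and $b=h\Lambda-s$, and we have $\tau\to0$.

Next, $h\delta_{\lambda_i}=x_i\,c(\lambda_i)e^{-x_i}\log(\lambda_i/\lambda_{i+1})$. The mesh in $\log\lambda$ tends to zero, so this equals $(e^{-1}+o(1))F(\lambda_{i+1},\lambda_i)$ uniformly in $i$. Consequently,

$$
\delta^\star\ge(1-o(1))\,e^{-s-1}F(\lambda_-,\lambda_+).
$$

The last factor is $(1+o(1))\,\varepsilon\delta/(1+h)$ for the classical budget. By (9), it is $(e+o(1))(1-h^2)\Lambda^2\delta/2$ for the refined budget. Letting $\delta\to0$ and then $h\to0$, so that $s\to1$, completes the proof. ∎

### 4.1 Related work

The closest results are the fixed-order filters of Feldman and Zrnic (2021) and Lécuyer (2021), and the filter of Whitehouse et al. (2023). The latter matches advanced composition by summarizing the Rényi curve of each query with a linear function. Linear curves never cross, so one order is best for every transcript. Our attack relies on curves that cross. We do not address the more permissive exact-accounting filter of Regehr et al. (2026) and Tran et al. (2026).

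Selecting a Chernoff parameter after seeing the data is usually handled by peeling (Garivier and Cappé, 2011) or by the method of mixtures (Robbins, 1970; Howard et al., 2021). For PAC-Bayes bounds, Rodríguez-Gálvez et al. (2024) discretize the data-dependent quantity, assign a deterministic parameter to each cell, and take a union bound. Theorem 1 uses this way of indexing the parameter inside a mixture, which removes the rounding loss. The sharp constant in Theorem 6 additionally requires the truncation argument of Lemma 7.

### 4.2 Implications for the design of filters

Any choice of orders and budgets can be certified in advance by checking that $\mathcal I(\mathcal A)\le\delta$. Under the conditions of Theorem 5, this check loses only a constant factor in $\delta$.

For instance, the refined filter becomes valid if it is run with a parameter $\delta'$ for which the bound of Corollary 2 is at most $\delta$. For a fixed $\varepsilon$, this lowers each budget by $(2\log\log(1/\delta)+O(1))/\lambda$. By Theorem 6, no valid choice of $\delta'$ can improve on this beyond the $O(1)$ term when all orders are tracked.

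## 5 Conclusion

We have determined the privacy cost of choosing the Rényi order after seeing the data. It is described by one integral, which is asymptotically exact for well-separated orders and too large by a factor $e$ when all orders are tracked. For small $\delta$, the looseness of the classical conversion pays for this choice when $\varepsilon<e^2$, while the refined conversion needs a correction for every $\varepsilon$.

The threshold $e^2$ is asymptotic in $\delta$, and Theorem 6 does not decide the case $\varepsilon=e^2$. Also, our lower bounds let the analyst choose the mechanisms freely. The cost may be smaller for restricted families such as subsampled Gaussian mechanisms, to which our upper bounds still apply.

## Appendix A. Details of Section 3

**Proof of Theorem 5.** The upper bound is Theorem 1. For the lower bound, we extract a subset of orders to which Lemma 3 applies. The constants $C_1,C_2,C_3$ below are universal. The assumptions give $x(\lambda)\ge2$ and

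$$
\frac{e^{-x(\lambda)}}{4\lambda}\le\delta_\lambda\le\frac{e^{-x(\lambda)-1}}{\lambda}.
\tag{10}
$$

*Step 1: selecting the orders.* Repeatedly select a remaining order $\lambda$ with the smallest margin $x=x(\lambda)$, and delete its *cluster*. The cluster consists of all remaining orders $\lambda'$, including $\lambda$, such that

$$
x\,|\log(\lambda'/\lambda)|\le1+x(\lambda')-x.
$$

Let $U$ be the sum of $\delta_\lambda$ over the selected orders.

For an integer $n\ge0$, consider the part of this cluster where $x(\lambda')-x\in[n,n+1)$. It lies in $[\lambda e^{-(n+2)/x},\lambda e^{(n+2)/x}]$. By (6) with $z=x+n$, and since $x\ge2$, its integral is at most

$$
e^{-n/2}\big(1+(n+2)^2\big)\,e^{-x}/\lambda.
$$

Subadditivity and (10) then give $\mathcal I(\mathcal A)\le C_1U$.

By construction, two distinct selected orders $\lambda,\lambda'$ with margins $x,x'$ satisfy

$$
\min\{x,x'\}\,|\log(\lambda'/\lambda)|>1+|x-x'|.
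\tag{11}
$$

Say that an order has *level* $n$ if its margin lies in $[n,n+1)$. Then $n\ge2$, and selected orders of level $n$ are more than $1/(n+1)$ apart in $\log\lambda$.

*Step 2: removing the large orders.* By (10) and a geometric series, the selected orders of level $n$ that exceed $1/U$ contribute at most $(n+2)e^{-n-1}U$ to $U$. Since $\sum_{n\ge2}(n+2)e^{-n-1}<1/2$, removing all selected orders above $1/U$ leaves orders $\lambda_1>\dots>\lambda_m$ with $\sum_i\delta_{\lambda_i}\ge U/2$.

Each remaining order has $\delta_\lambda\le U$. By (10), those of level $n$ lie in $[e^{-n-1}/(4U),\,1/U]$, so there are at most $1+(n+1)(n+3)$ of them. Hence, $\sum_le^{-x_l/2}\le C_2$.

*Step 3: verifying (8).* Fix $i$ and let $d_l:=\log(\lambda_l/\lambda_i)$ for $l\le i$. The term $e^{-(1-\lambda_i/\lambda_l)x_l}$ is at most $e^{-x_l/2}$ if $d_l>1$, and at most $e^{-x_ld_l/2}$ otherwise.

For an integer $t\ge1$, we count the indices with $x_ld_l\le t$. By (11), they satisfy $|x_l-x_i|\le t$, so they occupy at most $2t+1$ levels. Those of level $n$ have $d_l\in[0,t/n]$, so there are at most $2t+1$ of them. Therefore,

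$$
\sum_{l\le i}e^{-(1-\lambda_i/\lambda_l)x_l}\le C_2+\sum_{t\ge1}(2t+1)^2e^{-(t-1)/2}=:C_3.
$$

Lemma 3 now applies with $a=1/(4C_3)$, $s=1$, and $b=0$, and we have $\tau\le1/2$. It gives $\delta^\star\ge aU/(8e)\ge a\,\mathcal I(\mathcal A)/(8eC_1)$. ∎

## Appendix B. Details of Section 4

**Proof of Lemma 7.** Rescaling the variables, we may assume that $\mu=1$. Put $H:=e^{2\eta}z$ and $N:=e^{2\eta}H+2$. Below, $z$ is taken large in a way that depends only on $\eta$.

Since $\lambda^{-1}\log M(\lambda)$ is non-increasing, $\log M(1)\ge e^{-\eta}G$ whenever $G>0$. Markov's inequality gives $\mathbb P(G>y)\le\exp(-e^{-\eta}y)$ for $y>0$, and thus

$$
\mathbb E(G-H)_+\le e^\eta\exp(-e^\eta z).
\tag{12}
$$

*Step 1: truncating the increments.* The function $b\mapsto\mathbb E_te^{\min\{X_t-b,0\}}$ is continuous and non-increasing, with limits $1$ and $0$. Let $b_t$ be the smallest point where it equals $e^{-H}$, which is determined before round $t$. Define

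$$
\tilde X_t:=\min\{X_t,b_t\},\qquad
p_t:=\mathbb E_t\mathbf 1\{X_t>b_t\},\qquad
\mathcal O:=\{X_t>b_t\text{ for some }t\}.
$$

We show that $\mathcal O\cap\{G>0\}$ is negligible. Let $V_t:=e^{X_t}/\mathbb E_te^{X_t}$, with $V_t=0$ if the denominator is infinite, so that $M(1)=\prod_tV_t$. When the denominator is finite,

$$
m_t:=\mathbb E_t[V_t;X_t>b_t]\ge\frac{p_te^{b_t}}{\mathbb E_t[e^{X_t};X_t\le b_t]+p_te^{b_t}}=p_te^H.
$$

Apply the Cauchy–Schwarz inequality on $\{X_t>b_t\}$ and on its complement. For $e^{H/2}\ge2$, this gives

$$
\mathbb E_t\sqrt{V_t}\le\sqrt{p_tm_t}+\sqrt{(1-p_t)(1-m_t)}
\le1-\tfrac12\big(\sqrt{m_t}-\sqrt{p_t}\big)^2\le e^{-p_te^H/8}.
$$

The final bound also holds when $V_t=0$. Hence, $\mathbb E\big[\sqrt{M(1)}\exp\big(e^H\sum_tp_t/8\big)\big]\le1$.

Let $\theta:=8He^{-H}$. Since $G>0$ implies $M(1)>1$, Markov's inequality gives $\mathbb P(G>0,\ \sum_tp_t>\theta)\le e^{-H}$. On the other hand,

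$$
\mathbb P\Big(\mathcal O,\ \sum_tp_t\le\theta\Big)\le\mathbb E\sum_tp_t\,\mathbf 1\Big\{\sum_{i\le t}p_i\le\theta\Big\}\le\theta.
$$

Combining the two bounds,

$$
\mathbb P(\mathcal O,\ G>0)\le(8H+1)e^{-H}.
\tag{13}
$$

*Step 2: a differential inequality.* Define $\tilde K$ and $\tilde M$ as in (3) from the variables $\tilde X_t$. Given the past, each $\tilde X_t$ is bounded above. Hence, $\tilde K$ is smooth on $(0,\infty)$ and $\mathbb E\tilde M(\lambda)=1$. Outside $\mathcal O$, we have $\tilde M\ge M$, because the sums agree and $\tilde K\le K$.

Let $f_t:=e^{\lambda\tilde X_t}/\mathbb E_te^{\lambda\tilde X_t}$. We have $\mathbb E_te^{\lambda(\tilde X_t-b_t)}\ge e^{-H\max\{1,\lambda\}}$, by monotonicity for $\lambda\le1$ and by Jensen's inequality for $\lambda\ge1$. Thus, $\log f_t\le N-2$ for $0<\lambda\le e^{2\eta}$.

We now compare the second moment of a bounded log-density ratio with its relative entropy. Comparisons of this kind are standard (see, e.g., Ghosal et al., 2000), but we need the leading constant. For all real $y$,

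$$
y^2\le(2+y_+)(y-1+e^{-y}).
$$

For $y\le0$, this follows from the exponential series. For $y\ge0$, it is equivalent to $y-2+(y+2)e^{-y}\ge0$, whose left-hand side vanishes at zero and is non-decreasing. Taking $y=\log f_t$, multiplying by $f_t$, and using $\mathbb E_tf_t=1$, we obtain $\mathbb E_t[f_t\log^2f_t]\le N\,\mathbb E_t[f_t\log f_t]$.

Let $I(\lambda):=\lambda\tilde K'(\lambda)-\tilde K(\lambda)=\sum_t\mathbb E_t[f_t\log f_t]\ge0$. Then

$$
\lambda I'(\lambda)=\lambda^2\tilde K''(\lambda)\le\sum_t\mathbb E_t[f_t\log^2f_t]\le NI(\lambda),
$$

so $I(\lambda)/\lambda^N$ is non-increasing on $(0,e^{2\eta}]$.

Write $g:=\log\tilde M$ and note that $(g(\lambda)/\lambda)'=-I(\lambda)/\lambda^2$. Fix $\hat\lambda\in[1,e^\eta]$. The function $I(\hat\lambda)(\lambda/\hat\lambda)^N$ bounds $I(\lambda)$ from above for $\lambda\ge\hat\lambda$ and from below for $\lambda\le\hat\lambda$. Integrating from $\hat\lambda$ in either direction gives

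$$
g(v\hat\lambda)\ge v\,g(\hat\lambda)-\frac{I(\hat\lambda)}{N-1}\,(v^N-v)\qquad\text{for }0<v\le e^\eta.
\tag{14}
$$

*Step 3: the width of a peak.* There are $R>0$ and a positive probability density $\nu$ on $[-R,R]$, both depending only on $\eta$, such that

$$
\int e^w\nu(w)\,dw<1
\qquad\text{and}\qquad
\int\big(w-\log\nu(w)\big)\nu(w)\,dw\ge1-\eta.
$$

Indeed, both integrals equal one for the density $\exp(w-e^w)$ on $\mathbb R$. It suffices to shift this density to the left by $\eta/2$ and condition it on a large interval. By Jensen's inequality, $\int w\,\nu(w)\,dw<0$. For large $z$, we also have $R/N\le\eta$ and $\int(e^w-e^{w/N})\nu(w)\,dw\le0$.

Suppose that $0\le\gamma\le\min\{g(\hat\lambda),H\}$. Put $v=e^{w/N}$ in (14), and use $v\,g(\hat\lambda)\ge\gamma(1+w/N)$. When we average over $\nu$, the term with $I(\hat\lambda)$ is non-negative and can be dropped. Since $\gamma\le N$,

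$$
\int g(\hat\lambda e^{w/N})\,\nu(w)\,dw\ge\gamma+\int w\,\nu(w)\,dw.
$$

Another application of Jensen's inequality yields

$$
\int_{-R}^R\tilde M(\hat\lambda e^{w/N})\,dw
\ge\exp\Big(\int\big[g(\hat\lambda e^{w/N})-\log\nu(w)\big]\nu(w)\,dw\Big)\ge e^{\gamma+1-\eta}.
$$

For every $\hat\lambda\in[1,e^\eta]$, the left-hand side is at most $W:=\int_{-R}^{\eta N+R}\tilde M(e^{w/N})\,dw$, and $\mathbb EW=\eta N+2R$. Taking the supremum over $\hat\lambda$, we conclude that

$$
e^{\min\{G,H\}}\le e^{\eta-1}W\qquad\text{on }\{G>0\}\setminus\mathcal O.
\tag{15}
$$

*Step 4: combining the bounds.* Since $y_+\le e^{y-1}$ for all $y$, inequality (15) implies

$$
(G-z)_+\le e^{\eta-z-2}\,W+H\,\mathbf 1\{\mathcal O,\ G>0\}+(G-H)_+.
$$

By (12) and (13),

$$
\mathbb E(G-z)_+\le e^{\eta-z-2}(\eta N+2R)+H(8H+1)e^{-H}+e^\eta\exp(-e^\eta z).
$$

The right-hand side is $(e^{5\eta}\eta z+O_\eta(1))\,e^{-z-2}$, which proves the lemma for large $z$. ∎
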